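\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\Cs}{C_{\rm sym}}
\newcommand{\Cl}{C_{\rm lin}}
\newcommand{\RPM}{R_{\rm PM}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Index Coding with Long Alignment Chains: The Exact Worst-Case Linear Rate under Bounded Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An index coding problem supports symmetric rate $1/2$ exactly when it has no alignment chain, and short chains force the rate down. We ask what rate is guaranteed when all chains are long. Suppose that each receiver has at most $d$ interfering messages and that there is no chain of length one. We show that binary linear codes then achieve every symmetric rate below $p_d$, the root in $(0,1)$ of $p=(1-p)^d$. We also show that linear codes over finite fields can guarantee no more, even if all chains are longer than any prescribed constant. The worst-case linear capacity is therefore exactly $p_d$. This is $(3-\sqrt5)/2$ for two interferers and $(1+o(1))(\ln d)/d$ for large $d$. For fixed $d$ the polymatroidal bound approaches $1/2$ as the chains grow, so it does not detect this obstruction. Whether nonlinear codes avoid the obstruction is left open. For arbitrary codes and unrestricted $d$, we show that the chain length needed to guarantee rates near $1/2$ on $n$ messages is of order between $\log n/\log\log n$ and $\log n$.
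\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk}, a server broadcasts $n$ messages to receivers that each hold some of the other messages; see \cite{monograph} for a survey. One of the few exact results in the area concerns symmetric rate $1/2$, which is achievable if and only if the problem has no \emph{alignment chain} \cite{maleki,bkl13}. If the shortest chain has length $\Delta$, the symmetric capacity is at most $\Delta/(2\Delta+1)$ \cite{maleki,jafar}. Liu and Sadeghi \cite{liu} generalized the chains and obtained bounds that subsume both this internal conflict bound and the maximum acyclic induced subgraph (MAIS) bound \cite{baryossef}.

These results show that short chains are harmful. We study the reverse question of what can be achieved in their absence. Suppose that each receiver has at most $d$ interfering messages. An MDS code always achieves rate $1/(d+1)$. For $d=2$, the internal conflict bound is tight on large classes of problems \cite{jafar,sun}. It is not always tight: Sun and Jafar \cite{sun} found a problem with polymatroidal (PM) bound $2/5$, capacity at most $11/28$, and linear capacity $5/13$. These losses are small, and one might expect the achievable rate to approach $1/2$ as $\Delta$ grows.

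For linear codes we answer the question completely, and this expectation turns out to be false for every $d\ge2$. Let $p_d\in(0,1)$ solve
\begin{align}
p_d=(1-p_d)^d. \label{eq:pd}
\end{align}
We first prove an inner bound for all index coding problems (Theorem \ref{thm:inner}). It gives every rate below $p_d$ as soon as $\Delta\ge2$. We then construct problems with arbitrarily large $\Delta$ whose linear capacity is arbitrarily close to $p_d$ (Theorem \ref{thm:converse}). Thus excluding chains of length one raises the worst-case linear capacity from $1/(d+1)$ to $p_d$, and excluding chains up to any larger fixed length adds nothing.

The converse is proved for linear codes only, and we do not know whether it holds for all codes. It cannot follow from the PM bound, which approaches $1/2$ on these problems (Theorem \ref{thm:pm}). For arbitrary codes and unrestricted $d$, we determine, up to a factor $\log\log n$, how fast $\Delta$ must grow with $n$ to guarantee rates near $1/2$ (Theorem \ref{thm:n}).

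The proofs borrow several ideas. The code uses generic local subspaces of a tensor product, whose dimensions are known from the quantum Lov\'asz local lemma \cite{shearer,sattath,he}. The converse iterates a subspace intersection argument of the kind that underlies the Ingleton inequality used in \cite{sun}. To keep the chains long during the iteration, we combine the Harder--Narasimhan filtration \cite{hn} with an averaging argument modeled on the metric cotype theorem of \cite{emn}. The order $(\ln d)/d$ is familiar from coloring: time sharing attains it when the conflict graph is triangle-free and has maximum degree \cite{molloy} or degeneracy \cite{martinsson} at most $d$. Those results are asymptotic in $d$, and they do not limit what coding can achieve.

{\it Notation:} We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. Given subspaces $V_i$ and an index set $S$, we write $V_S=\sum_{i\in S}V_i$.

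\section{System Model}\label{sec:model}

A single server holds independent uniform messages $x_i\in\{0,1\}^{u_i}$, $i\in[n]$. Receiver $i$ wants $x_i$ and holds the messages indexed by $A_i\subseteq[n]\setminus\{i\}$. Its interfering messages are those in $B_i=[n]\setminus(A_i\cup\{i\})$. We specify a problem by its sets $B_i$, and call it \emph{$d$-bounded} if $|B_i|\le d$ for all $i$. A message may interfere at any number of receivers.

The server broadcasts $r$ bits. A tuple $\Rv=(R_1,\ldots,R_n)$ is achievable if there are codes with $u_i\ge rR_i$ for all $i$ and arbitrarily small error probability. The symmetric capacity $\Cs$ is the supremum of the $R$ for which $(R,\ldots,R)$ is achievable.

In a \emph{linear code} over a finite field $\F$, the messages are vectors $x_i\in\F^{u_i}$ and the server sends $\sum_iM_ix_i\in\F^r$. The lengths $u_i$ and $r$ are unrestricted. Let $V_i$ be the column space of $M_i$. All receivers can decode if and only if each $M_i$ is injective and
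\begin{align}
V_i\cap V_{B_i}=\{0\},\qquad i\in[n]. \label{eq:valid}
\end{align}
Any family of subspaces of a space $\Omega=\F^r$ that satisfies \eqref{eq:valid} is called \emph{valid}. The linear capacity $\Cl$ is the supremum of $\min_i\dim V_i/\dim\Omega$ over all finite fields and all valid families. It satisfies $\Cl\le\Cs$.

\section{Preliminaries}\label{sec:prelim}

We recall alignment chains in graph form, together with two converse bounds.

\begin{definition}[Alignment Chain, \cite{maleki,jafar}]
Distinct messages $i,j$ \emph{conflict} if $i\in B_j$ or $j\in B_i$. They are \emph{aligned} if $\{i,j\}\subseteq B_k$ for some $k$. These relations define the conflict graph $G$ and the alignment graph. An alignment chain is a path in the alignment graph whose ends conflict. The least number of edges in a chain is denoted by $\Delta$, with $\Delta=\infty$ if there is no chain.
\end{definition}

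Thus $\Delta\ge2$ if and only if every $B_i$ is an independent set of $G$. Equivalently, no three messages form an acyclic set, so that the MAIS bound is at least $1/2$.

\begin{proposition}[Internal conflict bound, \cite{maleki,jafar}]\label{prop:ic}
If $\Delta<\infty$, then $\Cs\le\Delta/(2\Delta+1)$.
\end{proposition}

\begin{proposition}[PM bound, \cite{bkl11,monograph}]\label{prop:pm}
Let $\RPM$ be the largest $R$ for which there is a monotone submodular function $g:2^{[n]}\to[0,1]$ with $g(\emptyset)=0$ and
\begin{align}
g(B\cup\{i\})=g(B)+R,\qquad i\in[n],\ B\subseteq B_i. \label{eq:dec}
\end{align}
Then $\Cs\le\RPM$.
\end{proposition}

The single-server weighted chain bounds of \cite{liu} are derived from these properties of $g$. None of them is therefore smaller than $\RPM$.

\section{Main Results}\label{sec:main}

\subsection{A Local Inner Bound}

The inner bound is stated in terms of the independence polynomial of the conflict graph.

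\begin{definition}[Shearer's Condition, \cite{shearer}]
For $S\subseteq[n]$ and a nonnegative tuple $\Rv$, let
\begin{align*}
Z_S(\Rv)=\sum_{\substack{T\subseteq S\\ T\text{ independent in }G}}(-1)^{|T|}\prod_{j\in T}R_j .
\end{align*}
We call $\Rv$ \emph{feasible on $S$} if $Z_T(\Rv)>0$ for all $T\subseteq S$.
\end{definition}

\begin{theorem}\label{thm:inner}
In any index coding problem, if $\Rv$ is feasible on $B_i\cup\{i\}$ for every $i\in[n]$, then $\Rv$ is achieved by a linear code over any given finite field.
\end{theorem}

Appendix \ref{app:inner} contains the proof. The signal space is a tensor product with a factor for each vertex and each edge of $G$. Each message is precoded generically on the factors at its own vertex. Messages that do not conflict use disjoint factors, so their subspaces overlap whatever the precoders are. This produces partial alignment at all receivers at once.

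\begin{corollary}\label{cor:product}
If $\Delta\ge2$, then binary linear codes achieve every $\Rv\in[0,1)^n$ with
\begin{align*}
R_i<\prod_{j\in B_i}(1-R_j),\qquad i\in[n].
\end{align*}
In particular, $\Cl\ge p_d$ for every $d$-bounded problem with $\Delta\ge2$.
\end{corollary}

\begin{IEEEproof}
Each $T\subseteq B_i$ is independent in $G$, and $i$ conflicts with all its members. Hence $Z_T=\prod_{j\in T}(1-R_j)$ and $Z_{T\cup\{i\}}=Z_T-R_i$. Both are positive.
\end{IEEEproof}

\begin{example}
The following table compares $p_d$ with the MDS rate.
\begin{center}
\begin{tabular}{c|cccc}
$d$ & $2$ & $3$ & $4$ & $10$\\ \hline
$1/(d+1)$ & $0.333$ & $0.250$ & $0.200$ & $0.091$\\
$p_d$ & $0.382$ & $0.318$ & $0.276$ & $0.165$
\end{tabular}
\end{center}
By Proposition \ref{prop:ic}, a $2$-bounded problem with $\Delta=1$ has $\Cs=1/3$. Hence no $2$-bounded problem has capacity strictly between $1/3$ and $p_2=(3-\sqrt5)/2$. Together with the example of \cite{sun}, the corollary also places the infimum of $\Cs$ over $2$-bounded problems with $\Delta\ge2$ between $p_2$ and $11/28\approx0.393$. Both statements allow nonlinear codes.
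\end{example}

\begin{example}
Theorem \ref{thm:inner} also helps when $\Delta=1$. Suppose that the problem is $d$-bounded and that the conflicts inside each $B_i$ form a matching. For a symmetric rate $R<1/2$ and $T\subseteq B_i$, we have $Z_T\ge(1-2R)^{d/2}$. Every such $R$ with $R<(1-2R)^{d/2}$ is thus achievable, which again gives $(1+o(1))(\ln d)/d$.
\end{example}

\subsection{A Matching Converse for Linear Codes}

If $(V_i)$ is valid and $W$ is a subspace, then $(V_i\cap W)$ is a valid family in $W$. Suppose that a distribution $\mu$ on the messages satisfies
\begin{align}
\E_{i\sim\mu}\dim V_i\le\sigma\dim\Omega \label{eq:weighted}
\end{align}
for all valid families over all finite fields. Then $\Cl\le\sigma$, and moreover
\begin{align}
\E_{i\sim\mu}\dim(V_i\cap W)\le\sigma\dim W \label{eq:restrict}
\end{align}
for every $W$. So the messages of a hard problem cannot align well with anything, and this can be used to build a harder problem.

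\begin{example}\label{ex:fib}
Let $\Pc_1$ have two messages, with $B_1=\{2\}$ and $B_2=\emptyset$. It satisfies \eqref{eq:weighted} with $\sigma_1=1/2$. To form $\Pc_{t+1}$, add to $\Pc_t$ a message $a$ with $B_a=\emptyset$, and for each message $v$ of $\Pc_t$ add a message $k_v$ with $B_{k_v}=\{a,v\}$. By \eqref{eq:valid}, and by \eqref{eq:restrict} with $W=V_a$,
\begin{align*}
\E\dim V_{k_v}+\E\dim V_v+(1-\sigma_t)\dim V_a\le\dim\Omega .
\end{align*}
This is \eqref{eq:weighted} for $\Pc_{t+1}$ with $\sigma_{t+1}=1/(3-\sigma_t)$. We obtain $2$-bounded problems with $\Delta\ge2$ and the bounds
\begin{align*}
\frac12,\ \frac25,\ \frac5{13},\ \frac{13}{34},\ \ldots\ \longrightarrow\ \frac{3-\sqrt5}{2}.
\end{align*}
Problem $\Pc_3$ has $11$ messages, $7$ aligned pairs, and the bound $5/13$. These are the parameters of the unicast example in \cite{sun}.
\end{example}

In Example \ref{ex:fib}, message $a$ is aligned with both members of a conflicting pair, which creates a chain of length two. Our main theorem shows that such chains can be avoided at no cost.

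\begin{theorem}\label{thm:converse}
For all integers $d\ge1$, $D\ge2$ and every $\epsilon>0$, there is a $d$-bounded problem with $\Delta\ge D$ and $\Cl\le p_d+\epsilon$. Consequently,
\begin{align*}
\inf\{\Cl:\text{$d$-bounded problems with $\Delta\ge D$}\}=p_d .
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:converse}. It arranges many copies of a hard problem along the axis-parallel lines of a high-dimensional grid. Conflicting messages lie far apart in the grid. Nevertheless, the messages in a typical box of side one satisfy \eqref{eq:restrict} almost exactly. New receivers can therefore take all their interference from a single box, and this creates no short chain. The resulting problems are very large, and we have not tried to minimize their size.

The proof uses only sums, intersections, and the modular law for dimension. With the logarithm of the order in place of dimension, it applies unchanged to encoders that are homomorphisms of finite abelian groups. These include time sharing between linear codes over different fields.

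\subsection{The PM Bound When Chains Are Long}

\begin{theorem}\label{thm:pm}
Let $k\ge4(d+1)$ be an integer. Every $d$-bounded problem with $\Delta\ge2^{k^5}$ has
\begin{align*}
\RPM\ge\frac12-\frac{d+1}{k}.
\end{align*}
\end{theorem}

See Appendix \ref{app:pm} for the proof. For $d\ge2$, small $\epsilon$, and large $D$, the problems of Theorem \ref{thm:converse} thus have $\Cl$ close to $p_d$, while the PM bound and the bounds of \cite{liu} are close to $1/2$. We leave open where $\Cs$ lies between these values. Any upper bound on $\Cs$ that stays away from $1/2$ as $D$ grows must use more than Proposition \ref{prop:pm}.

\subsection{Chains That Grow with the Number of Messages}

So far $n$ has been unrestricted. Long chains do guarantee a high rate if they are long compared with $\log n$. The next theorem places no bound on $|B_i|$, and its converse holds for all codes.

\begin{theorem}\label{thm:n}
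\begin{enumerate}
\item Every problem with $n$ messages and $\Delta<\infty$ has
\begin{align*}
\Cl\ge\frac{1-1/n}{1+n^{8/\Delta}}.
\end{align*}
\item For all integers $D\ge2$ and $L\ge1$, there is a problem with $L(2D)^L$ messages, $\Delta\ge D$, and
\begin{align*}
\Cs\le\frac{D}{2D+L-1}.
\end{align*}
\end{enumerate}
\end{theorem}

Both parts are proved in Appendix \ref{app:n}. By the first part, $\Delta/\log n\to\infty$ guarantees rate $1/2-o(1)$. In the second, take $L=\lfloor\log n/(2\log 2D)\rfloor$ and pad with interference-free messages. For any $D=o(\log n/\log\log n)$, this gives $n$-message problems with $\Delta\ge D$ and $\Cs\to0$.

\appendices

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}

We begin with two lemmas on subspaces of tensor products. Over the complex numbers, the first is due to Sattath et al.\ \cite{sattath} and the second to He et al.\ \cite{he}. We include proofs because we need them in positive characteristic.

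Let $\overline\F$ be the algebraic closure of the given finite field. Let $\pv=(p_v)$ be a positive rational tuple indexed by the messages, and let $q$ be a positive integer such that every $p_vq$ is an integer. Write $N[v]$ for $v$ together with its neighbors in $G$. For $v\in T$,
\begin{align}
Z_T(\pv)=Z_{T\setminus\{v\}}(\pv)-p_vZ_{T\setminus N[v]}(\pv). \label{eq:rec}
\end{align}

The \emph{sites} of $S\subseteq[n]$ are the vertices and edges of the subgraph of $G$ induced by $S$. Let $\Omega_S$ be the tensor product of one copy of $\overline\F^{\,q}$ for each site. The sites \emph{at} $v$ are $v$ itself and the edges of this subgraph that contain $v$.

A \emph{local system} on $S$ with ratios $\pv$ assigns a matrix $K_v$ to each $v\in S$. The columns of $K_v$ lie in the tensor product of the sites at $v$, and $K_v$ has $p_v$ times as many columns as rows. Let $V_v\subseteq\Omega_S$ be the column space of $K_v\otimes I$, where $I$ acts on the remaining sites. For $T\subseteq S$ put
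\begin{align*}
c(T)=1-\dim V_T/\dim\Omega_S .
\end{align*}

An upper bound on $c(T)$ is a lower bound on a rank, so it is a Zariski open condition on the matrix entries. Finitely many such conditions can hold together if each can hold separately. Also, tensoring the matrices with identities on additional sites changes neither their ratios nor $c$.

\begin{lemma}\label{lem:upper}
If $\pv$ is feasible on $T\subseteq S$, then every local system on $S$ with ratios $\pv$ has $c(T)\ge Z_T(\pv)$.
\end{lemma}

\begin{IEEEproof}
Since $c(\emptyset)=Z_\emptyset=1$, it suffices to show that $c(T)/Z_T\ge c(T\setminus\{v\})/Z_{T\setminus\{v\}}$ for all $v\in T$. We use induction on $|T|$. Put $T'=T\setminus N[v]$. The subspaces $V_v$ and $V_{T'}$ are defined on disjoint sets of sites, so $c(T'\cup\{v\})=c(T')c(\{v\})$. Submodularity of dimension gives
\begin{align*}
c(T\setminus\{v\})-c(T)\le c(T')-c(T'\cup\{v\})\le p_vc(T').
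\end{align*}
Let $\lambda=c(T\setminus\{v\})/Z_{T\setminus\{v\}}$. By induction, $c(T')\le\lambda Z_{T'}$. Hence $c(T)\ge\lambda(Z_{T\setminus\{v\}}-p_vZ_{T'})=\lambda Z_T$ by \eqref{eq:rec}.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
If $\pv$ is feasible on $S$, there is a positive integer $q_0$ such that, for every multiple $q$ of $q_0$, some local system on $S$ with ratios $\pv$ has $c(S)\le Z_S(\pv)$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|S|$. Feasibility implies $p_v<1$ for $v\in S$. If $S$ is independent, matrices of full column rank give $c(S)=\prod_{v\in S}(1-p_v)=Z_S$.

Otherwise choose an edge $ab$ in $S$, and put
\begin{align*}
\alpha=p_aZ_{S\setminus N[a]},\quad \beta=p_bZ_{S\setminus N[b]},\quad \lambda=\frac{\alpha}{\alpha+\beta}.
\end{align*}
Then $Z_S(\pv)=Z_{S\setminus\{a,b\}}-\alpha-\beta$. Obtain $\pv'$ from $\pv$ by replacing $p_a$ with $p_a/\lambda$. By \eqref{eq:rec}, $Z_{S\setminus\{b\}}(\pv')=Z_S(\pv)$.

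The tuple $\pv'$ is feasible on $S\setminus\{b\}$. To see this, increase $p_a$ continuously to $p_a/\lambda$. The value $Z_{S\setminus\{b\}}$ is affine in $p_a$ and positive at both ends, so it stays positive. At the first moment when some $Z_T$ with $T\subseteq S\setminus\{b\}$ vanished, all these polynomials would be nonnegative. Then \eqref{eq:rec} would give $Z_{S\setminus\{b\}}\le Z_T=0$, a contradiction. In the same way, replacing $p_b$ with $p_b/(1-\lambda)$ gives a tuple $\pv''$ that is feasible on $S\setminus\{a\}$ and has $Z_{S\setminus\{a\}}(\pv'')=Z_S(\pv)$.

Let $\Omega'$ be the tensor product of all sites of $S$ except $ab$. Define subspaces $V'_v\subseteq\Omega'$ from matrices as above, using the ratios $p_a/\lambda$ at $a$, $p_b/(1-\lambda)$ at $b$, and $p_v$ elsewhere. Take $q$ sufficiently divisible. By induction, each of $V'_{S\setminus\{b\}}$ and $V'_{S\setminus\{a\}}$ can be made to have relative codimension at most $Z_S(\pv)$. Both conditions are open, so we may impose them together.

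Split the site $ab$ as $E_a\oplus E_b$ with $\dim E_a=\lambda q$. Set $V_a=V'_a\otimes E_a$, $V_b=V'_b\otimes E_b$, and $V_v=V'_v\otimes\overline\F^{\,q}$ for all other $v$. These subspaces come from a local system with ratios $\pv$, and
\begin{align*}
V_S=(V'_{S\setminus\{b\}}\otimes E_a)\oplus(V'_{S\setminus\{a\}}\otimes E_b).
\end{align*}
Therefore $c(S)\le Z_S(\pv)$.
\end{IEEEproof}

The two lemmas yield Theorem \ref{thm:inner}.

\begin{IEEEproof}
Feasibility is an open condition, so there is a rational tuple $\pv$ with $p_i>R_i$ for all $i$ that is feasible on every $B_i\cup\{i\}$. Take $q$ sufficiently divisible. By Lemma \ref{lem:lower} and openness, one local system on $[n]$ has $c(B_i\cup\{i\})\le Z_{B_i\cup\{i\}}$ for all $i$. Message $i$ conflicts with every member of $B_i$, so \eqref{eq:rec} and Lemma \ref{lem:upper} give
\begin{align*}
c(B_i\cup\{i\})\le Z_{B_i}-p_i\le c(B_i)-p_i .
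\end{align*}
Thus the $p_i\dim\Omega_{[n]}$ columns of $M_i=K_i\otimes I$ are linearly independent modulo $V_{B_i}$. These matrices form a linear code with rates $\pv$. Their entries lie in a finite extension of the given field. Writing that extension as a vector space over the given field preserves linearity and all rates.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Fix $d$ and $D$. Call $\sigma$ \emph{admissible} if some $d$-bounded problem with $\Delta\ge D$ has a distribution $\mu$ that satisfies \eqref{eq:weighted} for all valid families over all finite fields. We will show that the infimum of the admissible values is at most $p_d$.

In this appendix, dimensions are normalized so that $\dim\Omega=1$. We use the subspace metric
\begin{align*}
\partial(W,W')=\dim(W+W')-\dim(W\cap W').
\end{align*}
Given a family $(V_i)$, a distribution $\nu$ on the messages, and a real number $s$, define
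\begin{align*}
\phi_s(\nu,W)&=\E_{i\sim\nu}\dim(V_i\cap W)-s\dim W,\\
\Phi_s(\nu)&=\max_{W\subseteq\Omega}\phi_s(\nu,W).
\end{align*}
Thus $\Phi_\sigma(\nu)$ measures how far $\nu$ is from satisfying \eqref{eq:restrict}. The function $s\mapsto\Phi_s(\nu)$ is $1$-Lipschitz. For $s\in[0,1]$ we have $0\le\Phi_s(\nu)\le1$, and comparison with $W\cap W'$ gives
\begin{align}
|\phi_s(\nu,W)-\phi_s(\nu,W')|\le\partial(W,W'). \label{eq:lip}
\end{align}
Since $(V_i\cap W)+(V_i\cap W')\subseteq V_i\cap(W+W')$, the function $\phi_s=\phi_s(\nu,\cdot)$ is supermodular:
\begin{align}
\phi_s(W+W')+\phi_s(W\cap W')\ge\phi_s(W)+\phi_s(W'). \label{eq:super}
\end{align}
Hence it has a largest maximizer, which we denote by $U_s(\nu)$. These subspaces form the Harder--Narasimhan filtration of $\nu$. Finally, put
\begin{align*}
F(\nu)&=\int_0^1\Phi_s(\nu)\,ds,\\
\rho(\nu,\nu')&=\int_0^1\partial\big(U_s(\nu),U_s(\nu')\big)\,ds .
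\end{align*}
The function $F$ is convex with values in $[0,1]$, and $\rho$ is a pseudometric. The first lemma says that if $F$ is nearly affine between two distributions, then their filtrations are close.

\begin{lemma}\label{lem:stable}
For any distributions $\nu,\nu'$, we have $\rho(\nu,\nu')\le8\sqrt\xi$, where
\begin{align*}
\xi=\frac{F(\nu)+F(\nu')}{2}-F\Big(\frac{\nu+\nu'}{2}\Big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
First fix $\nu$ and omit it from the notation. Let $W$ be any subspace, let $e=\Phi_s-\phi_s(W)$, and let $h>0$.

Take $U=U_{s-h}$ and $t=\dim(W+U)-\dim U$. By \eqref{eq:super} and the optimality of $U$ at $s-h$,
\begin{align*}
e&\ge\phi_s(W\cap U)-\phi_s(W)\\
&\ge\phi_s(U)-\phi_s(W+U)\\
&=\phi_{s-h}(U)-\phi_{s-h}(W+U)+ht\ \ge\ ht .
\end{align*}
Next take $U=U_{s+h}$ and $t=\dim U-\dim(W\cap U)$. Then
\begin{align*}
e&\ge\phi_s(W+U)-\phi_s(W)\\
&\ge\phi_s(U)-\phi_s(W\cap U)\\
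&=\phi_{s+h}(U)-\phi_{s+h}(W\cap U)+ht\ \ge\ ht .
\end{align*}
For $W=U_s$ we have $e=0$, and these two bounds show that $U_{s+h}\subseteq U_s\subseteq U_{s-h}$. For general $W$ they then give
\begin{align}
\partial(W,U_s)&\le\dim(W+U_{s-h})-\dim(W\cap U_{s+h})\nonumber\\
&\le\frac{2e}{h}+\dim U_{s-h}-\dim U_{s+h}. \label{eq:near}
\end{align}
The function $\dim U_s$ is nonincreasing with values in $[0,1]$. Hence the integral of $\dim U_{s-h}-\dim U_{s+h}$ over $s$ is at most $2h$.

Now let $W=U_s((\nu+\nu')/2)$, and let $e_s,e'_s$ be the corresponding values of $e$ for $\nu$ and $\nu'$. Since $\phi_s$ is affine in the distribution, $\int_0^1(e_s+e'_s)\,ds=2\xi$. Apply \eqref{eq:near} to both distributions, add, and integrate. The result is $\rho(\nu,\nu')\le4\xi/h+4h$. Taking the infimum over $h>0$ proves the lemma.
\end{IEEEproof}

The next lemma replaces $\mu$, whose support may contain conflicting pairs, by distributions whose supports can be aligned safely.

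\begin{lemma}\label{lem:local}
Let $\sigma\in(0,1)$ be admissible and let $\delta>0$. There are a $d$-bounded problem $\Pc'$ and a random distribution $\nu$ on its messages, taking finitely many values, with the following properties.
\begin{enumerate}
\item Add to the alignment graph every pair that lies in the support of one value of $\nu$. In the resulting graph, conflicting messages are at distance at least $D$.
\item Every valid family for $\Pc'$ has $\E\,\Phi_\sigma(\nu)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Pc$ and $\mu$ witness that $\sigma$ is admissible. Choose $\eta>0$ with $\eta\le\delta/3$ and $\sigma+2\eta\le1$.

\emph{Step 1: A connected graph.} Add a new vertex to the alignment graph of $\Pc$, and join it to every message by a new path of length $D$. The resulting graph $\Gamma$ is connected, and conflicting messages are still at distance at least $D$. Add the new vertices to $\Pc$ as messages that neither suffer nor cause interference. Replace $\mu$ by the mixture of $\mu$, with weight $1-\eta$, and the uniform distribution on $\Gamma$. Now $\mu$ has full support. By \eqref{eq:restrict}, every valid family and every subspace $W$ satisfy
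\begin{align}
\phi_s(\mu,W)\le0\qquad\text{for } s\ge\sigma+\eta. \label{eq:line}
\end{align}
Define a symmetric distribution $\pi$ on pairs $(a,b)$ of equal or adjacent vertices, with both marginals equal to $\mu$. To do so, give a small mass $\gamma>0$ to each ordered adjacent pair and put the remaining mass on the diagonal.

\emph{Step 2: The product problem.} Let $m$ be a large integer and let $L=m^2$. The messages of $\Pc'$ are the pairs $(z,\ell)$, where $z\in\Gamma^L$ is a \emph{location} and $\ell\in[L]$ is a \emph{direction}. Let $z^{\ell\to b}$ be $z$ with its $\ell$th coordinate changed to $b$, and set
\begin{align*}
B_{(z,\ell)}=\{(z^{\ell\to b},\ell):b\in B_{z_\ell}\}.
\end{align*}
Thus $\Pc'$ consists of one separate copy of $\Pc$ for each axis-parallel line in $\Gamma^L$.

A \emph{box} $A$ is a list of $L$ pairs $(a_\ell,b_\ell)$ of equal or adjacent vertices. Its distribution $\nu_A$ selects a message as follows. Each coordinate $z_\ell$ is $a_\ell$ or $b_\ell$ with equal probability, the direction is uniform on $[L]$, and all these choices are independent.

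If two messages are aligned, or lie in the support of one $\nu_A$, their locations are within distance one in every coordinate. If they conflict, their locations are at distance at least $D$ in some coordinate. Property 1 therefore holds for any collection of boxes.

To draw a random box of \emph{order} $j$, choose a uniform $j$-subset $J\subseteq[L]$. Then draw the pairs independently: from $\pi$ for $\ell\in J$, and as $(a,a)$ with $a\sim\mu$ for $\ell\notin J$. We take $\nu=\nu_A$, where $A$ is a random box whose order is uniform on $[0:m-1]$. This construction does not depend on any code. For the remaining steps, fix a valid family for $\Pc'$.

\emph{Step 3: Moving one coordinate.} Let $f_j$ be the mean of $F(\nu_A)$ over boxes of order $j$. Given $(J,A)$, choose $\ell$ uniformly outside $J$. Let $\nu^{a,b}$ be the distribution of the box obtained by replacing the $\ell$th pair of $A$ with $(a,b)$, and put $\nu^a=\nu^{a,a}$. Then $\nu^{a,b}=(\nu^a+\nu^b)/2$.

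Suppose that $A$ has order $j$ and that $(a,b)\sim\pi$. Then each of $\nu^a$ and $\nu^b$ comes from a random box of order $j$, and $\nu^{a,b}$ comes from a random box of order $j+1$. So the quantity $\xi$ of Lemma \ref{lem:stable} for $\nu^a,\nu^b$ has mean $f_j-f_{j+1}$. Its average over $j\in[0:m-1]$ is $(f_0-f_m)/m\le1/m$. By Lemma \ref{lem:stable} and Jensen's inequality,
\begin{align*}
\E\,\E_{(a,b)\sim\pi}\,\rho(\nu^a,\nu^b)\le8/\sqrt m,
\end{align*}
where the outer expectation is over $j,J,A,\ell$.

Since $\Gamma$ is connected, the value $\rho(\nu^a,\nu^b)$ for any two vertices is at most the sum of these values over all edges. That sum is at most $1/\gamma$ times the mean under $\pi$. Hence, for \emph{independent} $a,b\sim\mu$,
\begin{align}
\E\,\E_{a,b\sim\mu}\,\rho(\nu^a,\nu^b)\le\frac{8}{\gamma\sqrt m}. \label{eq:move}
\end{align}

\emph{Step 4: Using the copies of $\Pc$.} Let a subscript $\ell$ on a distribution denote conditioning on the direction $\ell$. For $s\in[\sigma+\eta,\sigma+2\eta]$, write
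\begin{align}
\Phi_s(\nu_A)=\frac1L\sum_{\ell\in[L]}\phi_s\big((\nu_A)_\ell,U_s(\nu_A)\big). \label{eq:split}
\end{align}
The directions in $J$ contribute at most $m/L=1/m$.

Fix $J$, a direction $\ell\notin J$, and all pairs of $A$ except the $\ell$th. Then $\nu_A=\nu^a$ with $a\sim\mu$. The mixture $\E_{a\sim\mu}\nu^a_\ell$ first selects a line in direction $\ell$, and then selects a message of the copy of $\Pc$ on that line according to $\mu$. By \eqref{eq:line}, every subspace $W$ that does not depend on $a$ has
\begin{align*}
\E_{a\sim\mu}\,\phi_s(\nu^a_\ell,W)\le0 .
\end{align*}
Apply this with $W=U_s(\nu^b)$, where $b\sim\mu$ is independent of $a$. By \eqref{eq:lip},
\begin{align*}
\E_{a}\,\phi_s\big(\nu^a_\ell,U_s(\nu^a)\big)\le\E_{a,b}\,\partial\big(U_s(\nu^a),U_s(\nu^b)\big).
\end{align*}
The right side is nonnegative, so averaging \eqref{eq:split} gives
\begin{align*}
\E\,\Phi_s(\nu)\le\frac1m+\E\,\E_{a,b\sim\mu}\,\partial\big(U_s(\nu^a),U_s(\nu^b)\big).
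\end{align*}
Average over $s\in[\sigma+\eta,\sigma+2\eta]$, where $\Phi_\sigma\le\Phi_s+2\eta$, and use \eqref{eq:move}. We obtain
\begin{align*}
\E\,\Phi_\sigma(\nu)\le2\eta+\frac1m+\frac{8}{\eta\gamma\sqrt m}.
\end{align*}
Neither $\eta$ nor $\gamma$ depends on $m$ or on the code. A sufficiently large $m$ gives Property 2.
\end{IEEEproof}

\begin{lemma}\label{lem:step}
Let $\kappa(\sigma)=\sum_{t=0}^{d-1}(1-\sigma)^t$. If $\sigma\in(0,1)$ is admissible, then so is $1/(1+\kappa(\sigma))+\delta$ for every $\delta>0$.
\end{lemma}

\begin{IEEEproof}
Take $\Pc'$ and $\nu$ from Lemma \ref{lem:local}. For each value of $\nu$ and each sequence $v_1,\ldots,v_d$ in its support, add a new message $k$ with $B_k=\{v_1,\ldots,v_d\}$. The new messages interfere nowhere, so they are isolated in the alignment graph. All new aligned pairs are covered by Property 1. The enlarged problem is thus $d$-bounded and has $\Delta\ge D$.

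Fix a valid family and a value of $\nu$, and draw $v_1,\ldots,v_d$ independently from $\nu$. Put $r_\nu=\E_{v\sim\nu}\dim V_v$, $W_t=V_{v_1}+\cdots+V_{v_t}$, and $w_t=\E\dim W_t$. As $v_{t+1}$ is independent of $W_t$,
\begin{align*}
w_{t+1}&=w_t+r_\nu-\E\dim(V_{v_{t+1}}\cap W_t)\\
&\ge(1-\sigma)w_t+r_\nu-\Phi_\sigma(\nu).
\end{align*}
Starting from $w_0=0$, we get $w_d\ge\kappa\,(r_\nu-\Phi_\sigma(\nu))$, where $\kappa=\kappa(\sigma)$. The message $k$ attached to the drawn sequence has $\dim V_k\le1-\dim W_d$ by \eqref{eq:valid}. Averaging over $\nu$ and using Property 2,
\begin{align*}
\E\dim V_k+\kappa\,\E\dim V_{v_1}\le1+\kappa\delta .
\end{align*}
Dividing by $1+\kappa$ gives \eqref{eq:weighted} for a mixture of the laws of $k$ and $v_1$, with a constant of at most $1/(1+\kappa)+\delta$.
\end{IEEEproof}

Theorem \ref{thm:converse} follows by passing to the limit.

\begin{IEEEproof}
Let $\sigma_*$ be the infimum of the admissible values. Problem $\Pc_1$ of Example \ref{ex:fib} has $\Delta=\infty$, so $\sigma_*\le1/2$. Every $\sigma\in(\sigma_*,1)$ is admissible. Lemma \ref{lem:step} and continuity of $\kappa$ give $\sigma_*(1+\kappa(\sigma_*))\le1$. Since $\sigma\kappa(\sigma)=1-(1-\sigma)^d$, this says that
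\begin{align*}
\sigma_*\le(1-\sigma_*)^d .
\end{align*}
Hence $\sigma_*\le p_d$ by \eqref{eq:pd}. So $p_d+\epsilon$ is admissible, and a problem that witnesses this has $\Cl\le p_d+\epsilon$. Corollary \ref{cor:product} supplies the matching lower bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:pm}}\label{app:pm}

\begin{IEEEproof}
Let $\dist$ denote distance in the alignment graph. For $j\in[0:k^5-1]$, join two members of $S$ if their distance is at most $2^j$, and let $c_j(S)$ be the number of components of this graph on $S$. Let $c(S)$ be the average of $c_j(S)$ over $j$. The members of $B_i$ are pairwise aligned, and each is at distance at least $\Delta>2^j$ from $i$. Hence
\begin{align}
c(B_i)\le1,\qquad c(B_i\cup\{i\})=c(B_i)+1. \label{eq:c}
\end{align}

Fix $S$ with $|S|\le k$. Call $j$ bad if some pair in $S$ has distance in $(2^j,2^{j+1}]$. At most $k^2/2$ values of $j$ are bad. For any other $j$, being within distance $2^j$ is an equivalence relation on $S$. On subsets of $S$, the function $c_j$ then counts the classes that are met, so it is monotone and submodular. For bad $j$ its values lie in $[0,k]$. Thus $c$ violates any monotonicity or submodularity inequality on subsets of $S$ by at most $2k\cdot(k^2/2)/k^5=1/k^2$.

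Let $\psi(t)=4t/k-t^2/k^2$. On $[0:k]$, its first differences exceed $2/k$ and its second differences equal $-2/k^2$. So $h(S)=c(S)+\psi(|S|)$ is monotone and submodular on the subsets of every set of size at most $k$. Put
\begin{align*}
\tau=2+4(d+1)/k\le3=\psi(k).
\end{align*}
Define $g_0(S)=\min\{\tau,h(S)\}$ for $|S|\le k$, and $g_0(S)=\tau$ otherwise. Then $g_0(S)=\tau$ whenever $|S|\ge k$, and $g_0$ is monotone.

To verify submodularity, consider the four sets $S$, $S\cup\{a\}$, $S\cup\{b\}$, $S\cup\{a,b\}$ for distinct $a,b\notin S$. If $|S|\le k-2$, we use the fact that truncation preserves submodularity of a monotone function. Otherwise the last three values equal $\tau$, and the inequality is immediate.

By \eqref{eq:c}, $h(B_i\cup\{i\})\le\tau$, and therefore $g_0(B_i\cup\{i\})\ge g_0(B_i)+1$. By submodularity, the same holds with any subset of $B_i$ in place of $B_i$. Now take the usual convolution with cardinality,
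\begin{align*}
g(S)=\frac1\tau\min_{T\subseteq S}\big(g_0(T)+|S\setminus T|\big).
\end{align*}
This function is monotone and submodular, vanishes at $\emptyset$, and is at most $1$. For $S=B\cup\{i\}$ with $B\subseteq B_i$, some minimizing $T$ omits $i$. Hence \eqref{eq:dec} holds with $R=1/\tau\ge1/2-(d+1)/k$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:n}}\label{app:n}

For the first part we use exponentially decaying weights, as in low-diameter graph decompositions \cite{linial}. A generic projection then shortens the code, as in local coloring schemes \cite{shanmugam}.

\begin{IEEEproof}
Let $\dist$ again be distance in the alignment graph. Put $\theta=n^{4/\Delta}$, and define probability vectors on $[n]$ by
\begin{align*}
w_i(v)=\frac{\theta^{-\dist(i,v)}}{\sum_{v'}\theta^{-\dist(i,v')}} .
\end{align*}
The denominator is at least $1$. So the $v$ with $\dist(i,v)\ge\Delta/2$ have total weight at most $n\theta^{-\Delta/2}=1/n$. If $i$ and $j$ are aligned, then $w_j(v)\le\theta^2w_i(v)$ for all $v$.

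Take a direct sum of $n$ blocks $\F^N$, indexed by $v\in[n]$. Let $V_i$ be spanned by the first $\lfloor Nw_i(v)\rfloor$ coordinate vectors of each block $v$ with $\dist(i,v)<\Delta/2$. Then
\begin{align*}
N(1-1/n)-n\le\dim V_i\le N .
\end{align*}
Conflicting messages use disjoint blocks, so the family is valid. The members of $B_i$ are pairwise aligned, so $\dim V_{B_i}\le\theta^2N$. If $\F$ is large enough, some linear map to a space of dimension $\lfloor(1+\theta^2)N\rfloor$ is injective on every $V_{B_i\cup\{i\}}$. The images of the $V_i$ form a valid family with the same dimensions. Letting $N\to\infty$ proves the bound.
\end{IEEEproof}

For the second part we run an alignment chain in each direction of a grid, with whole cubes of messages as its nodes. Each dimension contributes a fixed gain, as in Csirmaz's bound for secret sharing on the cube \cite{csirmaz}.

\begin{IEEEproof}
The messages are the pairs $(z,\ell)$ with location $z\in\mathbb{Z}_{2D}^L$ and $\ell\in[L]$. Let $e_1,\ldots,e_L$ be the unit vectors. Let $Q_j(z)$ be the set of all messages located in $z+\{0,1\}^j\times\{0\}^{L-j}$, and define
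\begin{align*}
B_{(z,\ell)}=Q_{\ell-1}(z-De_\ell).
\end{align*}
Locations of aligned messages are within cyclic distance one in each coordinate. Locations of conflicting messages are at cyclic distance $D$ in some coordinate. Hence $\Delta\ge D$.

Let $g$ and $R$ be as in Proposition \ref{prop:pm}, and write $g(S\mid T)=g(S\cup T)-g(T)$. Monotonicity and submodularity give $g(S\mid U)\le g(S\mid T)+g(T\mid U)$. Since $(z,\ell)\in Q_{\ell-1}(z)$, condition \eqref{eq:dec} implies
\begin{align*}
R&\le g\big(Q_{\ell-1}(z)\mid Q_{\ell-1}(z-De_\ell)\big)\\
&\le\sum_{t\in[D]}g\big(Q_{\ell-1}(z-te_\ell+e_\ell)\mid Q_{\ell-1}(z-te_\ell)\big).
\end{align*}
Let $h_j$ be the average of $g(Q_j(z))$ over $z$. We have $Q_\ell(y)=Q_{\ell-1}(y)\cup Q_{\ell-1}(y+e_\ell)$ for every $y$. Averaging the last inequality over $z$ therefore gives $R\le D(h_\ell-h_{\ell-1})$. Also $h_0\ge R$, and \eqref{eq:dec} for the messages $(z,L)$ gives $h_{L-1}+R\le1$. Combining these inequalities,
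\begin{align*}
R\Big(2+\frac{L-1}{D}\Big)\le1,
\end{align*}
which is the stated bound.
\end{IEEEproof}

\end{document}
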